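# The Convergence Threshold of Approximate Best-Response Dynamics in Power-Controlled Random Interference Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many channels selfish players need in order to settle in a random interference game. We consider $N$ players placed uniformly in a square, each transmitting to one of its few nearest neighbors at a fixed signal-to-noise ratio, with path-loss exponent $\alpha>2$. The known convergence theorem for $\varepsilon$-best-response dynamics requires a number of channels $K$ that is polynomial in $N$. For every sufficiently small fixed $\varepsilon$, we show that the threshold has order $\varepsilon^{-1/(\alpha+1)}\sqrt{\log N}$. Above it, with high probability, the dynamics converge from every profile after polynomially many moves. Below it, for $K\ge5$, with high probability no $\varepsilon$-pure Nash equilibrium exists. If $K$ is a large constant and players are activated uniformly at random, the expected long-run fraction of unsatisfied players is $\exp(-\Theta(\varepsilon^{2/(\alpha+1)}K^2))$. The proof does not require interference to be negligible, and it also gives a deterministic theorem. In every metric network with equal transmit powers or equal received powers, and for any $K$, every sequence of moves that each gain more than an explicit constant $\gamma(\alpha)$ is finite. This constant is optimal.

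## I. Introduction

Best-response (BR) dynamics are among the simplest ways to share radio spectrum: each user measures the channels and switches when it can do noticeably better. The main question about this rule is whether the switching ever stops.

When interference is reciprocal, it does. The total interference is then a potential function in the sense of [1], as shown for example in [2], [3]. Real links are not reciprocal, because a transmitter and its receiver are in different places. With asymmetric gains, three players may already have no pure Nash equilibrium (PNE) [2]. Near-potential games [4] allow some asymmetry, but their guarantees depend on a worst-case distance from a potential game. That distance need not be small in a network with nearby links.

Bistritz and Leshem [5] proposed to ask about typical networks instead. They placed $N$ players at random and proved that approximate BR dynamics converge with high probability when
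$$K\gg N^{2/(\alpha+2)}(\log N)^{\alpha/(\alpha+2)} .$$
With this many channels, every player always has many nearly interference-free choices, and a random choice among them makes the sum-rate a submartingale. Their work leaves three questions. How many channels are really needed? Can the dynamics converge while interference is still significant? What happens when the spectrum is fixed and the network grows?

We answer these questions for the model simulated in [5], which has near-neighbor destinations and power control to a fixed signal-to-noise ratio (SNR). We use a square region and omnidirectional antennas. The theorem of [5] also allows other powers and beamforming, which we do not treat in the random model.

There turn out to be two thresholds. Convergence begins at order $\varepsilon^{-1/(\alpha+1)}\sqrt{\log N}$ channels, and below that order equilibria cease to exist. Bringing all players within $O(\varepsilon)$ of the interference-free rate takes the larger order $\varepsilon^{-1/\alpha}\sqrt{\log N}$. Between the two, the dynamics converge although no allocation makes interference negligible.

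Our main tool is the $\alpha$-th root of the signal-to-interference ratio, which we call the clearance. Collapsing every link to a point makes the game reciprocal and changes each clearance by at most 1, however many interferers there are. Hence a move that raises a clearance by more than 2 lowers a common energy. At clearance $D$, the rate lost to interference has order $D^{-\alpha}$, whereas the effect of non-reciprocity has order $D^{-\alpha-1}$. This explains the two exponents.

Several ingredients have precedents. Our energy is a truncated form of the power-weighted potential for reciprocal gains [6]. Truncated interference sums, and approximate symmetry from the triangle inequality, are standard in link scheduling [7], [8]. The order $\sqrt{\log N}$, caused by exponentially shrinking chains of points, appears in [9], [10] for the maximum number of transmission ranges that cover a node.

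Section II defines the games, and Section III defines the dynamics and states the theorems. Section IV proves the convergence statements, and Section V proves the matching lower bounds. Section VI treats the second threshold, and Section VII concludes.

## II. Interference Games

**Definition 1 (Interference Game).** There are $N$ players and $K$ channels. Player $n$ has a transmitter $x_n$ and a receiver $y_n$ in a metric space, with distance written $|\cdot-\cdot|$. Its link length is $r_n=|x_n-y_n|>0$, its power is $P_n>0$, and its received signal is $S_n=P_nr_n^{-\alpha}$, where $\alpha>0$. It chooses one channel $a_n$. Its interference on channel $k$ and its utility are
$$I_n(k)=\sum_{m\ne n:\,a_m=k}\frac{P_m}{|x_m-y_n|^{\alpha}},\qquad u_n(\mathbf a)=\log_2\Big(1+\frac{S_n}{N_0+I_n(a_n)}\Big),$$
where $N_0>0$ is the noise power. The game has *uniform power* if all $P_n$ are equal, and *channel inversion* if all $S_n$ are equal.

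A zero distance gives infinite interference. Thus, as allowed for in [5], a device cannot receive on the channel on which it transmits.

### A. Random Interference Game

Fix $\alpha>2$, an SNR $\Gamma>0$ and an integer $s\ge1$.

**Definition 2 (Random Game).** The points $x_1,\dots,x_N$ are independent and uniform in a square. Each player independently picks a destination $d(n)$ uniformly among its $s$ nearest neighbors. Then $y_n=x_{d(n)}$ and $P_n=\Gamma N_0r_n^\alpha$.

Rescaling the square does not change this game, so dense and extended networks are covered together. We give the square area $N$ and choose units with $\Gamma N_0=1$. Then $P_n=r_n^\alpha$ and $S_n=1$.

The letters $c,C$ denote positive constants that depend only on $\alpha,\Gamma,s$ and may change between occurrences. Subscripts indicate further dependence. "With high probability" (w.h.p.) refers to the random game as $N\to\infty$.

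### B. Clearance and Rate Loss

**Definition 3 (Clearance).** In any interference game, the clearance of player $n$ on channel $k$ is
$$D_n(k)=\big(S_n/I_n(k)\big)^{1/\alpha}\in[0,\infty].$$

In the random game, a player with clearance $D$ falls short of the interference-free rate by the *loss*
$$\ell(D)=\log_2(1+\Gamma)-\log_2\Big(1+\frac1{\Gamma^{-1}+D^{-\alpha}}\Big).$$
This function decreases to $\ell(\infty)=0$. Differentiation gives, with $b=\Gamma/\ln2$ and a constant $b_0=b_0(\alpha,\Gamma)>0$,
$$\ell(D)-\ell(D')\le b\,(D^{-\alpha}-D'^{-\alpha})\qquad(D\le D'),\tag{1}$$
$$-\ell'(D)\ge b_0D^{-\alpha-1}\qquad(D\ge1).\tag{2}$$

## III. Approximate Asynchronous BR Dynamics

We use the dynamics of [5] without modification.

**Definition 4 ($\varepsilon$-BR Dynamics).** A player is *unsatisfied* if it can gain more than $\varepsilon$ by changing channel. A profile without unsatisfied players is an *$\varepsilon$-PNE*. At each step one player is activated. If it is unsatisfied, it moves to a channel chosen uniformly among those within $\varepsilon/2$ of its best utility. Otherwise it stays.

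Every move gains more than $\varepsilon/2$. If all sequences of moves are finite, then any schedule that keeps activating unsatisfied players reaches an $\varepsilon$-PNE.

For fixed $K$ we measure how close the dynamics come to equilibrium. Start from any profile, activate an independent uniformly random player at each step, and run for $TN$ steps. Let $U_T$ be the fraction of unsatisfied players, averaged over these steps and in expectation over the game and the dynamics.

**Theorem 1 (Main Result).** *For the random game there are $c,C,\varepsilon_0>0$, depending only on $\alpha,\Gamma,s$, with the following properties. Fix $\varepsilon\in(0,\varepsilon_0]$ and let $\lambda=\varepsilon^{-1/(\alpha+1)}$.*

1. *If $K\ge C\lambda\sqrt{\ln N}$, then w.h.p. every sequence of $\varepsilon$-BR moves, from every initial profile, has length at most $N^{1+\alpha/2+o(1)}$.*
2. *If $5\le K\le c\lambda\sqrt{\ln N}$, then w.h.p. the game has no $\varepsilon$-PNE.*
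3. *There is $K_0(\varepsilon)$ such that for every fixed $K\ge K_0(\varepsilon)$, all sufficiently large $N$ and all integers $T\ge1$,*
$$e^{-CK^2/\lambda^2}\ \le\ U_T\ \le\ e^{-cK^2/\lambda^2}+C_\varepsilon T^{-2/(\alpha+2)} .$$
*The lower bound holds for every method of choosing the profiles.*

By part 2, no other algorithm can reach an $\varepsilon$-PNE below the threshold. By part 3, selfish play with a fixed spectrum attains the best possible exponent, up to a constant factor. The number of activations per player needed for this does not depend on $N$.

The next theorem describes what remains true without randomness. Let
$$\gamma(\alpha)=\sup_{v>0}\ \log_2\frac{1+(v+2)^\alpha}{1+v^\alpha}.$$
For $\alpha\ge1$, the choice $v=1$ and Minkowski's inequality give $\alpha\log_23-1\le\gamma(\alpha)\le\alpha\log_23$.

**Theorem 2.** *Consider any interference game with uniform power or channel inversion, in any metric space and with any $N$, $K$ and $\alpha>0$.*

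1. *Every sequence of unilateral moves, each gaining more than $\gamma(\alpha)$, is finite. In particular, the $\varepsilon$-BR dynamics converge for $\varepsilon\ge2\gamma(\alpha)$.*
2. *Under uniform power, a sequence of moves that each gain at least $\gamma(\alpha)+\delta$, with $\delta>0$, has length at most $N\big(1+\bar\Gamma/(2^\delta-1)\big)$. Here $\bar\Gamma$ is the average of the ratios $S_n/N_0$.*

*The constant is optimal: for every $\gamma'<\gamma(\alpha)$, some planar game satisfying both power rules has an infinite sequence of moves that each gain more than $\gamma'$.*

## IV. Monotonicity of the Energy Process

Assume uniform power or channel inversion. We collapse link $n$ to a point $z_n$, taking $z_n=x_n$ in the first case and $z_n=y_n$ in the second. Let $\tilde D_n(k)$ be the clearance obtained by replacing each $|x_m-y_n|$ in $I_n(k)$ with $|z_m-z_n|$, while keeping $S_n$.

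**Lemma 1.** *In every profile, $\tilde D_n(k)\le D_n(k)+1$ and $D_n(k)\le\tilde D_n(k)+1$.*

*Proof.* Both clearances are infinite on an empty channel. For a nonempty vector $v\ge0$, let $H(v)=(\sum_mv_m^{-\alpha})^{-1/\alpha}$. This function is nondecreasing, homogeneous of degree one, and at most $\min_mv_m$. We claim that
$$H(v+t\mathbf 1)\le H(v)+t\qquad(t\ge0).\tag{3}$$
If $H(v)>0$, this follows from $v_m+t\le v_m(1+t/H(v))$. If $H(v)=0$, then some $v_m=0$ and the left side is at most $t$.

Under uniform power, $D_n(k)=H(v)$ and $\tilde D_n(k)=H(\tilde v)$, where $v_m=|x_m-y_n|/r_n$ and $\tilde v_m=|x_m-x_n|/r_n$. Under channel inversion the same holds with $v_m=|x_m-y_n|/r_m$ and $\tilde v_m=|y_m-y_n|/r_m$. In both cases $|v_m-\tilde v_m|\le1$ by the triangle inequality. Now apply (3). ∎

Define finite symmetric weights and the *energy* by
$$e_{mn}=\min\Big\{\frac{P_mP_n}{|z_m-z_n|^\alpha},\ \max(P_mS_m,P_nS_n)\Big\},\qquad\Phi(\mathbf a)=\sum_{m<n:\,a_m=a_n}e_{mn}.$$

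**Lemma 2.** *If player $n$ moves from clearance $D$ to clearance $D'>1$, then the decrease in $\Phi$ is at least*
$$P_nS_n\big[(D+1)^{-\alpha}-(D'-1)^{-\alpha}\big].\tag{4}$$
*The pairs created by the move have total weight at most $P_nS_n(D'-1)^{-\alpha}$.*

*Proof.* Let $F(k)=\sum_{m\ne n:\,a_m=k}e_{mn}$. By the definition of the weights,
$$P_nS_n\min\{1,\tilde D_n(k)^{-\alpha}\}\le F(k)\le P_nS_n\tilde D_n(k)^{-\alpha}.$$
A move from $k$ to $k'$ lowers $\Phi$ by $F(k)-F(k')$. Apply Lemma 1, noting that $(D+1)^{-\alpha}\le1$. ∎

These two lemmas suffice for the deterministic theorem.

*Proof of Theorem 2.* Let $\Gamma_n=S_n/N_0$ and $\varphi(D)=H(D,\Gamma_n^{1/\alpha})$. The utility at clearance $D$ is $\log_2(1+\varphi(D)^\alpha)$. The function $\varphi$ is increasing, and it is 1-Lipschitz by (3). For a move from $D$ to $D'$, write $v=\varphi(D)$ and $v'=\varphi(D')$.

A gain above $\gamma(\alpha)$ forces $v'>v+2$, and therefore $D'>D+2$. By Lemma 2 the energy strictly decreases. There are finitely many profiles, so part 1 follows.

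A gain of at least $\gamma(\alpha)+\delta$ forces $v'\ge2^{\delta/\alpha}(v+2)$. Hence
$$\varphi(D'-1)\ge v'-1\ge2^{\delta/\alpha}(v+1)\ge2^{\delta/\alpha}\varphi(D+1).$$
Since $\varphi(D)^{-\alpha}=\Gamma_n^{-1}+D^{-\alpha}$, the bracket in (4) is at least $(2^\delta-1)/\Gamma_n$.

Let $P$ be the common power, and restrict the sum defining $\Phi$ to pairs in which at least one player has already moved. This restricted energy starts at zero and stays nonnegative. The first move of player $n$ raises it by at most $PS_n$. Each later move of that player lowers it by at least $PN_0(2^\delta-1)$. This proves part 2.

For optimality, fix $v>0$ and let $x_1,\dots,x_N$ be the vertices of a regular polygon with side $v+1$. Put $y_n$ on the side from $x_n$ to $x_{n-1}$, at distance 1 from $x_n$. Take equal powers and $K=N-1$. Suppose that players $n-1$ and $n$ share a channel and all others are alone. When $n$ joins $n+1$, its clearance rises from $v$ to a value that tends to $v+2$ as $N\to\infty$. The new profile has the same form, so the moves continue forever. For suitable $v$, large $N$ and small $N_0$, each gain exceeds $\gamma'$. ∎

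We now turn to the random game, where most players always have a channel of large clearance.

**Definition 5.** For $D\ge1$ put $w_{mn}=\min\{1,(Dr_m/|x_m-y_n|)^\alpha\}$. Player $n$ is *$D$-crowded* if $\sum_{m\ne n}w_{mn}\ge K/4$.

This property does not depend on the profile. If $D_n(k)\le D$, then the weights $w_{mn}$ of the players on channel $k$ sum to at least 1. So a player that is not $D$-crowded has clearance above $D$ on more than $3K/4$ channels, in every profile.

**Lemma 3.** *In the random game with $N\ge s+6$, the following hold.*

1. *For every $D\ge1$ there is $K_1(D)$ such that, for $K\ge K_1(D)$, a given player is $D$-crowded with probability at most $e^{-cK^2/D^2}$.*
2. *The total weight $Q_n=\sum_{m\ne n}e_{mn}$ satisfies $\mathbb E\,Q_n^2\le C$.*

*Proof.* See Appendix A. ∎

**Lemma 4.** *There is $A=A(\alpha,\Gamma)$ such that, for all sufficiently small $\varepsilon$, every $\varepsilon$-BR move of a player $n$ that is not $A\lambda$-crowded lowers $\Phi$ by at least $\varepsilon r_n^\alpha/(4b)$.*

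*Proof.* Choose $A$ with $\alpha(4/A)^{\alpha+1}\le1/(8b)$. Put $D_*=A\lambda$, and take $\varepsilon$ small enough that $D_*\ge20$. Note that $D_*^{-\alpha}/\varepsilon=A^{-\alpha}\lambda\to\infty$ as $\varepsilon\to0$.

Let the move go from clearance $D$ to $D'$. The best channel has clearance above $D_*$, so $\ell(D')\le\ell(D_*)+\varepsilon/2$. By (2), for small $\varepsilon$,
$$\ell(D_*/2)-\ell(D_*)\ge b_0D_*^{-\alpha}/2\ge\varepsilon/2 .$$
Hence $D'\ge D_*/2$.

If $D<D_*/4$, the bracket in (4) is at least $(0.3D_*)^{-\alpha}-(0.4D_*)^{-\alpha}$. This exceeds $\varepsilon/(4b)$ for small $\varepsilon$.

If $D\ge D_*/4$, we use the fact that the gain exceeds $\varepsilon/2$. By (1), $D^{-\alpha}-D'^{-\alpha}\ge\varepsilon/(2b)$. Replacing $D$ by $D+1$ and $D'$ by $D'-1$ changes each of the two terms by at most $\alpha(D_*/4)^{-\alpha-1}\le\varepsilon/(8b)$. So the bracket is again at least $\varepsilon/(4b)$. ∎

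*Proof of Theorem 1, part 1.* Choose $C$ so that Lemma 3 bounds the probability of being $A\lambda$-crowded by $N^{-2}$. Then w.h.p. no player is crowded.

By Lemma 3 and Markov's inequality, w.h.p. $\Phi\le\sum_nQ_n\le N\ln N$ in every profile. Also
$$\Pr(r_n<t)\le\pi t^2,\tag{5}$$
so w.h.p. every $r_n$ is at least $1/(\sqrt N\ln N)$. By Lemma 4, the number of moves is at most $4b\,\varepsilon^{-1}N^{1+\alpha/2}(\ln N)^{1+\alpha}$. ∎

*Proof of Theorem 1, upper bound in part 3.* Let $p\le e^{-cK^2/\lambda^2}$ be the probability that a player is $A\lambda$-crowded. Let $M_n$ count the moves of player $n$. The probability of a move at a given step equals the expected fraction of unsatisfied players at that step. Therefore $U_T=\sum_n\mathbb EM_n/(TN)$.

The energy starts at no more than $\sum_nQ_n$ and stays nonnegative. A move of a crowded player $n$ raises it by at most $Q_n$. By Lemma 4,
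$$\frac{\varepsilon}{4b}\sum_{n\text{ not crowded}}r_n^\alpha M_n\le\sum_nQ_n+\sum_{n\text{ crowded}}Q_nM_n .$$
Given the game, each player is activated $T$ times in expectation. By the Cauchy–Schwarz inequality and Lemma 3, the right side has expectation at most $CN(1+T\sqrt p)$.

Now count separately the moves of crowded players, of players with $r_n<t$, and of the rest. Using (5),
$$U_T\le p+\pi t^2+C\varepsilon^{-1}t^{-\alpha}\big(T^{-1}+\sqrt p\big).$$
Taking $t=(T^{-1}+\sqrt p)^{1/(\alpha+2)}$ gives
$$U_T\le C_\varepsilon\big(T^{-2/(\alpha+2)}+p^{1/(\alpha+2)}\big).$$
For $K\ge K_0(\varepsilon)$, the factor $C_\varepsilon$ on the second term is absorbed by decreasing $c$. ∎

## V. Games Without an Approximate Equilibrium

We construct a local pattern of $K+1$ players that cannot all be satisfied. It consists of $K-5$ *blockers* at geometrically shrinking scales and a *core* of six players with cyclic preferences.

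Divide the square into equal square cells of side $L\ge1$, and use coordinates centered in one cell. Let $K\ge5$, let $h$ be a large integer, and set
$$G=48h,\qquad J=\lceil(K-5)/h^2\rceil,\qquad\rho_i=4^{-i}L/20,\qquad\omega=\rho_J/(100G).$$

*Blockers.* Stage $i\in\{0,\dots,J-1\}$ has $h^2$ sites $\rho_i(1+j/h,\ j'/h)$, with integers $0\le j,j'<h$. Select $K-5$ of the sites, in order of stage. Around each selected site of stage $i$, draw a disk of radius $\rho_i/(100h)$.

*Core.* Take an equilateral triangle with side $G\omega$ centered at the origin. At each vertex $p$, let $t_p$ be the counterclockwise unit tangent to the circumcircle. The two sites $p+\sigma\omega t_p/2$, with *sign* $\sigma=\pm1$, are *partners*. Around each of the six sites, draw a disk of radius $\omega/G^2$.

**Definition 6.** A cell is *patterned* if it contains exactly one player in each of these $K+1$ disks and no other player, and each of them has its nearest neighbor as destination. A cell is *quiet* if, at every point within $L/4$ of its center, the players outside it produce total interference at most $\varepsilon/b$, summed over all channels.

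**Lemma 5.** *For sufficiently large $h$, the following hold in a patterned cell.*

1. *In every profile, some player of the cell has clearance at most $G+1/8$.*
2. *If the cell is quiet and $b_0(2G)^{-\alpha-1}>8\varepsilon$, then in every profile some player of the cell is unsatisfied.*

*Proof.* At first we ignore the players outside the cell.

A blocker $m$ of stage $i$ has $0.99\rho_i\le|x_m|\le2.3\rho_i$. Every other player is at distance at least $\rho_i/(3h)$ from it, and the core is within $2.4\rho_i$. Hence $r_m\ge\rho_i/(3h)$, its destination lies in the cell, and $|y_m|\le5\rho_i\le L/4$. If $n$ is a core player or another blocker of stage at least $i$, then
$$|x_m-y_n|\le8\rho_i\le(G/2)\,r_m .$$
So whenever a blocker shares a channel with another player of the cell, one of the two has clearance at most $G/2$.

Each core player transmits to its partner, with link length $\omega(1+O(G^{-2}))$. Partners that share a channel have clearance zero.

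Next consider a player of sign $\sigma$ and a player of sign $\sigma'$ at the next vertex counterclockwise. Both tangents have component $1/2$ along the side that joins the two vertices. If these players are alone on a channel, their clearances are, respectively,
$$G+\frac{\sigma+\sigma'}4+O(1/G)\qquad\text{and}\qquad G-\frac{\sigma+\sigma'}4+O(1/G).\tag{6}$$
One of them is at most $G+1/8$. Among $K+1$ players, two must share a channel. This proves part 1, since further interferers only reduce clearance.

By (6), each core player also has a *favorite*, with which it would have clearance at least $G+3/8$. For sign $+1$, this is the player of sign $+1$ at the next vertex. For sign $-1$, it is the player of sign $-1$ at the previous vertex.

Fix a profile. If some channel is unused in the cell, the player from part 1 can obtain infinite clearance. Otherwise exactly one pair shares a channel, and everyone else is alone. There are two cases.

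- *The pair contains a blocker or consists of partners.* One member $n$ has clearance at most $G/2$. At least four core players $m$ satisfy $|x_m-y_n|\ge(G-1)r_m$, whether the destination of $n$ is a blocker or a core player. One of them is outside the pair. By joining it, $n$ obtains clearance at least $G-1$.
- *The pair consists of core players at different vertices.* One member has clearance at most $G+1/8$. Its favorite is therefore outside the pair, and joining the favorite gives clearance at least $G+3/8$.

In every case, some player can raise its clearance across an interval of length $1/4$ contained in $[1,2G]$. By (2), it gains at least $b_0(2G)^{-\alpha-1}/4>2\varepsilon$. Restoring the outside players cannot raise its current rate. By (1) and quietness, it lowers the new rate by at most $\varepsilon$. So the player is unsatisfied. ∎

The next lemma gives the frequency of the pattern. Packing $h^2$ blockers into each stage is what produces the correct dependence on $\varepsilon$.

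**Lemma 6.** *Suppose that $K+s+2\le N/2$ and $L^2\le N/4$. Let $q$ be the probability that a given cell is patterned.*

1. *$q\ge\exp(-2L^2-4K^2/h^2-C_hK)$.*
2. *Two distinct cells are both patterned with probability at most $q^2(1-L^2/N)^{-2(K+1)}$.*
3. *Given that a cell is patterned, it fails to be quiet with probability at most $C\varepsilon^{-1}L^{2-\alpha}$.*

*Proof.* See Appendix B. ∎

We can now complete the proof of the main result.

*Proof of Theorem 1, part 2 and the lower bound in part 3.* Take $h=\lfloor c_1\lambda\rfloor$, where the constant $c_1$ is small enough that $b_0(2G)^{-\alpha-1}>8\varepsilon$. For small $\varepsilon$, Lemma 5 applies and $h\ge c_1\lambda/2$.

For part 2, take $L$ of order $(\ln N)^{1/4}$, and choose $c$ so that $4K^2/h^2\le\frac12\ln N$. Let $Z$ be the number of patterned cells. By Lemma 6,
$$\mathbb EZ=qN/L^2\ge N^{1/2-o(1)},\qquad\operatorname{Var}Z=o\big((\mathbb EZ)^2\big).$$
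Thus $Z\ge\mathbb EZ/2$ w.h.p. Since $L\to\infty$ and $\alpha>2$, the expected number of patterned cells that are not quiet is $o(\mathbb EZ)$. By Markov's inequality, w.h.p. some cell is both patterned and quiet. Lemma 5 then rules out an $\varepsilon$-PNE.

For part 3, take $L$ bounded in terms of $\varepsilon$, and large enough that $C\varepsilon^{-1}L^{2-\alpha}\le1/2$. Each quiet patterned cell contains an unsatisfied player in every profile. Hence, for $K\ge K_0(\varepsilon)$,
$$U_T\ge\frac q{2L^2}\ge\exp(-4K^2/h^2-C_\varepsilon K)\ge e^{-CK^2/\lambda^2}.\qquad∎$$

## VI. Convergence Time and Equilibrium Rates

In the regime of [5], convergence takes a linear number of moves, and all players end close to the interference-free rate. Both conclusions hold with order $\sqrt{\log N}$ channels. The second requires a larger power of $1/\varepsilon$ than convergence does.

**Proposition 1.** *In the random game, fix a sufficiently small $\varepsilon$ and let $\mu=\varepsilon^{-1/\alpha}$.*

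1. *If $K\ge C\mu\sqrt{\ln N}$, then w.h.p. every player has loss at most $5\varepsilon/4$ in every $\varepsilon$-PNE. Moreover, from any profile and under any schedule that does not foresee the random choices, each player moves at most twice in expectation.*
2. *If $K\le c\mu\sqrt{\ln N}$, then w.h.p. every profile leaves some player with loss above $2\varepsilon$.*

*Proof.* Let $D=(4b/\varepsilon)^{1/\alpha}$. By Lemma 3, w.h.p. no player is $D$-crowded. Fix such a game. By (1), every player always has more than $K/2$ channels with loss at most $\varepsilon/4$. This gives the bound on equilibrium losses.

It also shows that a mover chooses among at least $K/2$ channels and lands with loss at most $3\varepsilon/4$. Before player $n$ moves again, its loss must exceed $\varepsilon$. By (1), its interference must grow by more than $D^{-\alpha}$. The arrivals on its channel in the meantime therefore have total weight at least 1, in the weights $w_{mn}$ of Definition 5.

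Each move of another player lands on that channel with conditional probability at most $2/K$. So the numbers of moves up to any fixed time satisfy
$$\mathbb EM_n\le1+\frac2K\sum_{m\ne n}w_{mn}\,\mathbb EM_m\le1+\frac12\max_m\mathbb EM_m .$$
Thus $\mathbb EM_n\le2$. Letting the time tend to infinity proves part 1.

For part 2 we may assume $K\ge5$, since adding channels only adds profiles. By (2), $\ell(G+1)\ge(b_0/\alpha)(G+1)^{-\alpha}$. This exceeds $2\varepsilon$ if $h=\lfloor c_2\mu\rfloor$ with $c_2$ small. The second-moment argument of Section V gives a patterned cell w.h.p., and part 1 of Lemma 5 applies. ∎

Since $\mu/\lambda\to\infty$ as $\varepsilon\to0$, the range
$$C\lambda\sqrt{\ln N}\le K\le c\mu\sqrt{\ln N}$$
is nonempty for small $\varepsilon$ and large $N$. In this range the dynamics converge w.h.p., although no profile brings every player within $2\varepsilon$ of the interference-free rate.

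## VII. Conclusion

For random networks with near-neighbor destinations, fixed SNR and small fixed $\varepsilon$, we found the order of the number of channels at which $\varepsilon$-BR dynamics begin to converge. Up to a constant factor, and for $K\ge5$, they converge as soon as an $\varepsilon$-PNE exists. With a large fixed number of channels, some players must remain unsatisfied. Selfish play reduces their expected fraction to $\exp(-\Theta(\varepsilon^{2/(\alpha+1)}K^2))$, which is optimal up to the constant in the exponent.

The convergence threshold comes from one deterministic fact: under uniform power or channel inversion, interference is reciprocal up to one unit of clearance. We have not determined the leading constant of the threshold. We also do not know whether a linear number of moves suffices between the two thresholds.

## Appendix A: Proof of Lemma 3

Let $R_m\ge r_m$ be the distance from $x_m$ to its $s$-th nearest neighbor. We use three elementary facts.

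*(i) Tails.* A disk of radius $t\le\sqrt{2N}$ centered in the square covers area at least $t^2/2$ of it. Condition on $x_m$ and on at most two other locations. The number $X$ of remaining points within distance $t$ of $x_m$ is binomial with mean at least $t^2/4$. Conditionally,
$$\Pr(R_m>t)\le e^s\,\mathbb Ee^{-X}\le e^{s-t^2/8}.\tag{7}$$
For larger $t$ the probability is zero.

*(ii) Packing.* No point lies in more than $s$ of the open disks $B(x_m,R_m/2)$. Otherwise the center with the largest $R_m$ would have $s$ neighbors strictly closer than $R_m$.

*(iii) In-degree.* Almost surely, a player is the destination of at most $6s$ others. Indeed, among any $s+1$ players in a $60^\circ$ sector at that player, the farthest is closer to each of the other $s$ than to the apex.

For part 1, put
$$V=\sum_{m\ne1}\min\{1,(DR_m/|x_m-x_1|)^\alpha\}.$$
By (iii) and exchangeability, the probability of being $D$-crowded is at most $6s\Pr(1+V\ge K/4)$.

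For $j\in\mathbb Z$, let $\mathcal A_j=\{m:2^{j-1}<|x_m-x_1|\le2^j\}$. Suppose that $R_m\le2^{j+1}$ for all $m\in\mathcal A_j$. Then their disks in (ii) lie in $B(x_1,2^{j+1})$, and comparing areas gives
$$\sum_{m\in\mathcal A_j}\big(R_m/|x_m-x_1|\big)^2\le64s.\tag{8}$$
The supposition holds whenever $|\mathcal A_j|\ge s$. Since $\min(1,t^\alpha)\le t^2$, such an annulus contributes at most $64sD^2$ to $V$. An annulus with fewer than $s$ players satisfies this bound trivially.

Let $\tau$ be an integer that is large in terms of $D$. We exclude two events.

- At least $D^2\tau$ other players lie within $2^{-\tau}$ of $x_1$. This has probability at most $(\pi4^{-\tau})^{\lceil D^2\tau\rceil}\le e^{-D^2\tau^2}$.
- Some $m\in\mathcal A_j$ with $j>\tau$ has $R_m>2^{j/2}$. By (7), this has probability at most $\sum_{j>\tau}\pi4^je^{s-2^j/8}\le e^{-D^2\tau^2}$.

Outside the second event, (8) holds for all $j>\tau$, and these annuli together contribute at most
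$$\sum_{j>\tau}64sD^\alpha\big(2^{1-j/2}\big)^{\alpha-2}\le1 .$$
There are $2\tau$ annuli with $-\tau<j\le\tau$. Outside both events, therefore,
$$1+V\le2+D^2\tau+128sD^2\tau\le130sD^2\tau .$$
Take $\tau=\lfloor K/(600sD^2)\rfloor$, so that the right side is below $K/4$. For $K\ge K_1(D)$, the probability of being crowded is at most $12se^{-D^2\tau^2}\le e^{-cK^2/D^2}$.

For part 2, let $R=\max(1,R_m,R_n)$ and $t=|x_m-x_n|$. If $t\ge3R$, then $|y_m-y_n|\ge t/3\ge(1+t)/4$. If $t<3R$, then $1+t\le4R$ and $e_{mn}\le R^\alpha$. In both cases,
$$e_{mn}\le4^\alpha R^{2\alpha}(1+|x_m-x_n|)^{-\alpha}.$$
Expand $Q_n^2$ as a sum over $m,m'$, and condition each term on $x_n,x_m,x_{m'}$. By (7), the factors involving neighbor distances have bounded conditional expectation. Given $x_n$, the factors $(1+|x_m-x_n|)^{-\alpha}$ are independent and at most 1. Each has mean at most $C/N$, because $\alpha>2$. So the diagonal terms are $O(1/N)$ and the others are $O(1/N^2)$. Their sum is bounded. ∎

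## Appendix B: Proof of Lemma 6

Write $\nu=K+1$, $x=L^2/N$ and $(N)_\nu=N(N-1)\cdots(N-\nu+1)$. Let $\beta_1,\dots,\beta_\nu$ be the areas of the disjoint disks of the pattern, and put $W=\prod_i\beta_i/(sN)$. Then
$$q=(N)_\nu\,W\,(1-x)^{N-\nu}.$$
We have $(N)_\nu\ge(N/2)^\nu$ and $(1-x)^N\ge e^{-2L^2}$. Also $\beta_i\ge c_h16^{-J}$, where $J\le K/h^2+1$. Since $\nu\ln16\le4K$, part 1 follows.

Two distinct cells are both patterned with probability $(N)_{2\nu}W^2(1-2x)^{N-2\nu}$. Part 2 follows from $(N)_{2\nu}\le(N)_\nu^2$ and $1-2x\le(1-x)^2$.

For part 3, condition on the cell being patterned and on the identities of its players. The other $N-\nu$ players are independent and uniform outside the cell. For such a player $m$, let $R'_m\ge r_m$ be the distance to its $s$-th nearest neighbor among the outside players.

A disk of radius $t\le\sqrt{2N}$ around $x_m$ covers area at least $t^2/32$ of the outside region. For $t\le4L$, this follows by considering only the cell that contains $x_m$. For $t>4L$, the area is at least $t^2/2-L^2$. The argument for (7) now gives $\mathbb E[(R'_m)^\alpha\mid x_m]\le C$.

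Every outside player has $|x_m|\ge L/2$. So at every point within $L/4$ of the center, the outside interference is at most $\sum_m(2R'_m/|x_m|)^\alpha$. The expectation of this sum is at most
$$C\int_{|z|\ge L/2}|z|^{-\alpha}\,dz\le CL^{2-\alpha}.$$
Markov's inequality completes the proof. ∎
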